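\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the optimality of the $\ell_1/\ell_1$ solver:\\
a proof with a single pair of sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of L.~Jacques' theorem that basis
pursuit denoising with an $\ell_1$ fidelity constraint is
$\ell_2-\ell_1$ instance optimal. The usual decomposition of the
reconstruction error into many sparse pieces is replaced by one
thresholding of a back-projected sign vector. Each assumption on the
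sensing matrix is then used once, on a single pair of $K$-sparse
vectors, and the error bound improves by a factor $\sqrt2$.
\end{abstract}

\paragraph*{Conventions:} We keep the notation of \cite{jacques}, with
integers $M\geq 1$ and $1\leq K\leq N$. The $\ell_p$-norm is
$\|\cdot\|_p$, the index being dropped for $p=2$, and $\bs\Phi^*$ is the
transpose of $\bs\Phi$. We write $\bs u_T$ for the restriction of
$\bs u$ to an index set $T$, and $\Sigma_K$ for the vectors of $\Rbb^N$
with at most $K$ nonzero entries. The vector $\cl H_K(\bs u)$ keeps $K$
entries of $\bs u$ of largest amplitude, ties being broken arbitrarily,
and vanishes elsewhere. For $t\in\Rbb$, we set $t_+=\max(t,0)$,
$\sign t=1$ if $t>0$ and $\sign t=-1$ if $t\leq 0$. The sign of a vector
is taken entry by entry.

\section{Introduction}

Suppose that a signal $\bs x\in\Rbb^N$ is known only through the
measurements
\begin{equation}
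  \label{eq:model}
  \bs y=\bs\Phi\bs x+\bs n,\qquad \|\bs n\|_1\leq\epsilon,
\end{equation}
where $\bs\Phi\in\Rbb^{M\times N}$ and the noise $\bs n$ models, for
instance, sparse corruptions. Jacques \cite{jacques} showed that, under
two assumptions on $\bs\Phi$, the signal is stably estimated by
\begin{equation}
  \label{eq:bpdn}
  \argmin_{\bs z\in\Rbb^N}\|\bs z\|_1\quad\text{s.t.}\quad
  \|\bs y-\bs\Phi\bs z\|_1\leq\epsilon. \tag{BPDN-$\ell_1$}
\end{equation}

The difficulty is that these assumptions concern sparse vectors, whereas
the tail of the reconstruction error is not sparse. The proof in
\cite{jacques}, the only one we know for this theorem, sorts the tail,
cuts it into blocks of size $K$, applies an assumption to every block,
and quotes from Cand\`es \cite{candes} a bound on the sum of the block
norms. For the related problem with $\ell_2$ fidelity, Cai and Zhang
\cite{cz1,cz2} and Xu and Xu \cite{xu} developed another route. In its
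simplified form \cite{cz2,xu}, it rests on a separate lemma, proved in
\cite{cz2} by induction on the size of the support, that writes the tail
as a convex combination of sparse vectors.

In this note the tail is not decomposed at all. It only has to be paired
with one fixed vector $\bs w$, so we apply the assumption to the $K$
largest entries of $\bs w$ instead. A one-line inequality then replaces
both the block estimates and the convex decomposition lemma.

\section{Instance optimality of BPDN-$\ell_1$}

We prove the following statement, which is \cite[Theorem 1]{jacques}.

\begin{theorem}
\label{thm:main}
Let $\bs y$ be given by \eqref{eq:model}. Suppose that $\nu>0$ and
$\delta_{2K},\delta_{3K}\in(0,1)$ satisfy
$\delta_{2K}+\delta_{3K}\leq\nu-\frac12$, and that
\begin{align}
  \label{eq:norm}
  \big|\tfrac1M\|\bs\Phi\bs u\|_1-\nu\|\bs u\|\big|
  &\leq\delta_{2K}\|\bs u\|,\\
  \label{eq:orth}
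  \big|\tfrac1M\scp{\sign(\bs\Phi\bs u)}{\bs\Phi\bs v}\big|
  &\leq\delta_{3K}\|\bs v\|
\end{align}
whenever $\bs u\in\Sigma_{2K}$ and $\bs v\in\Sigma_K$ are orthogonal.
Then every solution $\bs x^*$ of \ref{eq:bpdn} obeys
$$
\|\bs x^*-\bs x\|\ \leq\ 8\,\frac{\epsilon}{M}+12\,e_0(K),
\qquad\text{where}\quad
e_0(K)=\frac{\|\bs x-\cl H_K(\bs x)\|_1}{\sqrt K}.
$$
\end{theorem}

\paragraph*{Remarks on the assumptions:} The proof gives the constants
$4\sqrt2$ and $6\sqrt2$ in place of $8$ and $12$. It also needs less
than is assumed: only the lower bound on $\|\bs\Phi\bs u\|_1$ in
\eqref{eq:norm}, for $\bs u\in\Sigma_K$, and \eqref{eq:orth} for
disjointly supported $\bs u,\bs v\in\Sigma_K$. Standard Gaussian
matrices meet the assumptions with high probability, with
$\nu=\sqrt{2/\pi}$, once $M$ exceeds a constant multiple of
$K\log(2N/K)$. This separate fact is derived in \cite[Lemma 1]{jacques}
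from the work of Plan and Vershynin \cite{pv}. The theorem is
deterministic and does not rely on it.

\paragraph*{Remarks on the ingredients:} The use of $\ell_1$-minimality
at the start of the proof is standard \cite{candes}. Describing the tail
by its $\ell_1$ and $\ell_\infty$ norms, as in \eqref{eq:tail}, follows
\cite{cz1}, and testing against a sign vector, as in \eqref{eq:head},
follows \cite{jacques}. The computation \eqref{eq:key} is the classical
duality between the sum of the $K$ largest amplitudes and the norm
$\max(\|\cdot\|_\infty,\|\cdot\|_1/K)$ \cite[Ch.~IV]{bhatia}; it is the
dual counterpart of the convex decompositions of \cite{cz2,xu}. A linear
form is similarly bounded by its largest coefficients in
\cite[Lemma 3.7]{mpt}, with a factor $2$ that we could not afford here.
Our contribution is the observation that this duality, with the choice
of $\bs v$ below, is all that the theorem requires. None of the cited
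results is invoked in the proof.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
$$
\bs h=\bs x^*-\bs x,\qquad \bs u=\cl H_K(\bs h),\qquad
\bs r=\bs h-\bs u,\qquad \rho=\|\bs u\|+2e_0(K).
$$
Both $\bs x$ and $\bs x^*$ are feasible, so
$\|\bs\Phi\bs h\|_1\leq2\epsilon$. With $T=\supp\cl H_K(\bs x)$, the
minimality of $\bs x^*$ gives
$$
\|\bs x\|_1\ \geq\ \|\bs x+\bs h\|_1\ \geq\
\|\bs x_T\|_1-\|\bs h_T\|_1+\|\bs h_{T^c}\|_1-\|\bs x_{T^c}\|_1,
$$
that is, $\|\bs h_{T^c}\|_1\leq\|\bs h_T\|_1+2\sqrt K\,e_0(K)$. Since
$\bs u$ holds the $K$ largest entries of $\bs h$, we have
$\|\bs r\|_1\leq\|\bs h_{T^c}\|_1$,
$\|\bs h_T\|_1\leq\sqrt K\,\|\bs u\|$ and
$\|\bs r\|_\infty\leq\|\bs u\|/\sqrt K$. Hence
\begin{equation}
  \label{eq:tail}
  \|\bs r\|_1\leq\rho\sqrt K,\qquad \|\bs r\|_\infty\leq\rho/\sqrt K.
\end{equation}

Let $\bs s=\sign(\bs\Phi\bs u)$, let $\bs w$ be the vector
$\frac1M\bs\Phi^*\bs s$ with its entries on $\supp\bs u$ set to zero,
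and let $\bs v=\cl H_K(\bs w)$. The $K$-sparse vectors $\bs u$ and
$\bs v$ have disjoint supports, so \eqref{eq:orth} yields
$$
\|\bs v\|^2=\scp{\bs w}{\bs v}=\tfrac1M\scp{\bs s}{\bs\Phi\bs v}
\leq\delta_{3K}\|\bs v\|,
\qquad\text{and thus}\quad \|\bs v\|\leq\delta_{3K}.
$$
If $\lambda$ is the $K$-th largest amplitude of $\bs w$, then
$|w_i|\leq\lambda+(|w_i|-\lambda)_+$ for all $i$, and
$\sum_i(|w_i|-\lambda)_+=\|\bs v\|_1-K\lambda$. Therefore, by
\eqref{eq:tail},
\begin{equation}
  \label{eq:key}
  |\scp{\bs w}{\bs r}|\ \leq\
  \lambda\|\bs r\|_1+\big(\|\bs v\|_1-K\lambda\big)\|\bs r\|_\infty
  \ \leq\ \rho\,\|\bs v\|_1/\sqrt K\ \leq\ \delta_{3K}\,\rho.
\end{equation}

As $\bs r$ vanishes on $\supp\bs u$, we have
$\frac1M\scp{\bs s}{\bs\Phi\bs r}=\scp{\bs w}{\bs r}$, and
\eqref{eq:norm} gives
\begin{equation}
  \label{eq:head}
  (\nu-\delta_{2K})\|\bs u\|\ \leq\ \tfrac1M\scp{\bs s}{\bs\Phi\bs u}
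  \ =\ \tfrac1M\scp{\bs s}{\bs\Phi\bs h}-\scp{\bs w}{\bs r}
  \ \leq\ \tfrac{2\epsilon}{M}+\delta_{3K}\big(\|\bs u\|+2e_0(K)\big).
\end{equation}
Because $\nu-\delta_{2K}-\delta_{3K}\geq\frac12$ and $\delta_{3K}<1$, it
follows that $\|\bs u\|\leq4\epsilon/M+4e_0(K)$. Finally,
$\|\bs h\|^2\leq\|\bs u\|^2+\|\bs r\|_1\|\bs r\|_\infty\leq2\rho^2$ by
\eqref{eq:tail}, so that
$$
\|\bs h\|\ \leq\ \sqrt2\,\rho\ \leq\
\sqrt2\,\Big(4\,\frac{\epsilon}{M}+6\,e_0(K)\Big)
\ \leq\ 8\,\frac{\epsilon}{M}+12\,e_0(K).
$$
\end{proof}

\end{document}
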